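\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hmargin=1.2in,vmargin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Id}{\Upsilon}
\newcommand{\LATE}{\mathrm{LATE}}
\newcommand{\Asw}{A_{\mathrm{sw}}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Rates for Complier Effects\\ in a Class of Potential Outcomes Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the potential outcomes models of Navjeevan, Pinto, and Santos (2023), the size of a latent group is identified whenever its mean potential outcomes are. This paper asks whether the two are equally hard to estimate, and which group has the most precisely estimable treatment effect. With a binary treatment, the share and the average effect of a group of compliers have the same minimax rate. This fails when three or more treatments are chosen by additive random utility at bounded, continuously distributed prices. Under a bound on the density of unobservables, we show that: (i) No subpopulation has an average effect estimable faster than $n^{-1/5}$; (ii) Margin-specific compliers attain this rate for any number of treatments, although their share is estimable at rate $n^{-1/3}$ up to logarithms; and (iii) An experimenter who sets prices adaptively can improve the rate to $n^{-1/4}$ and no further. We also derive the rate for a given group from the geometry of its boundary. Under H\"older smoothness of order $\alpha$, the best exponent over all subpopulations is $\max\{(\alpha+1)/(2\alpha+5),\,\alpha/(2\alpha+2)\}$. For $\alpha>2$, only groups of infinite perimeter come close to it.
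\end{abstract}

\section{Introduction}

Since \citet{IA}, instrumental variables have been understood to reveal average effects for latent groups of compliers. When there are several treatments, applied interest centers on groups that move along one margin, such as children drawn into Head Start from home care rather than from another preschool \citep{KW,Mountjoy}. Continuous instruments can identify effects of this kind \citep{HUV,LS}. Much less is known about how precisely the effects can be estimated.

\citet{NPS}, henceforth NPS, provide a framework in which to pose the problem. They show that a functional about response \emph{types} is identified when it can be approximated using all treatment arms, while a functional about a potential \emph{outcome} must be approximated using a single arm. Identifying a group's mean outcome therefore identifies its share. They also show that, with a continuous instrument, these parameters can have an infinite efficiency bound. Two questions follow. Does the distinction between types and outcomes affect the rate of convergence? And among the many groups whose effects are identified, which is the easiest to learn about?

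In this paper we answer both questions. We first express the minimax risks for types and for outcomes in terms of the operator $\Id$ of NPS. For a binary treatment the two risks are of the same order. Our main results concern $J\geq3$ treatments selected by additive random utility, with prices as instruments. There we obtain a lower bound that holds for \emph{every} measurable subpopulation, and we show that it is attained. Table \ref{tab} summarizes the rates.

\begin{table}[h]
\centering
\caption{Exponent $r$ in the rate $n^{-r}$ for a subpopulation's average effect}\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
 & $J=2$ (attainable) & $J\geq3$ (best over all groups)\\
\midrule
Bounded density & $1/3$ & $1/5$\\[2pt]
Bounded density, prices set by design & $1/2$ & $1/4$\\[2pt]
H\"older smoothness $\alpha$ & $\frac{\alpha+1}{2\alpha+3}$ & $\max\{\frac{\alpha+1}{2\alpha+5},\frac{\alpha}{2\alpha+2}\}$\\[2pt]
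\bottomrule
\end{tabular}
\end{table}

The entries for $J=2$ are classical \citep{Stone,GW}. Those for $J\geq3$ are new, and they do not depend on $J$: the whole cost is incurred when the third treatment is added. The reason is geometric. A group for which we can compare treatments $a$ and $b$ must exclude people with a strong preference for a third treatment $c$. Arm $a$ locates the resulting boundary well if it is parallel to the plane of indifference between $a$ and $c$. Arm $b$ does so if it is parallel to the plane of indifference between $b$ and $c$. No boundary is parallel to both. We make this argument precise without assuming that the boundary has any regularity.

Two further results describe how the choice of group matters. First, we give a formula for the risk, sharp up to logarithms, in terms of finite differences of the group's indicator. For convex polyhedra the exponent is one of $1/3,1/5,1/7,\dots$ and can be read off the facets. For bounded groups with smooth boundaries it is $1/(2J-1)$. Second, smoothness produces a transition at $\alpha=2$. Below it, margin-specific compliers remain optimal. Above it, an explicit group of infinite perimeter has a strictly better exponent than every group of locally finite perimeter.

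This paper builds on several literatures. The closest results are Theorem 5.5 of NPS and those of \citet{Esc}, which show that expectations of discontinuous functions of unobserved heterogeneity can have infinite efficiency bounds. They do not determine optimal rates. Slower than root-$n$ estimators of local effects are developed by NPS, \citet{Zeng}, and \citet{HL}. For multiple treatments and discrete instruments, \citet{Xie} gives root-$n$ estimators of the parameters identified under unordered monotonicity, and \citet{KNP} bound margin-specific effects. We use the cross-derivative argument of \citet{LS}. The linear dependence among utility differences that drives our lower bound was noted by \citet{Tsuda} in a study of identification. The idea of choosing the subpopulation for precision is due to \citet{Crump}, who consider groups defined by covariates under unconfoundedness. We are not aware of an earlier lower bound on rates that covers all latent groups.

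Several of our tools are standard. The duality in Section \ref{sec:gen} adapts \citet{DL} and \citet{Donoho}, and the estimator there is a minimax linear estimator as in \citet{Kallus}, \citet{AK}, and \citet{HW}. Our upper bounds use the sparse tensor products of \citet{Smolyak}. Our lower bounds exploit the rigidity of integer-valued functions, in the spirit of \citet{Brezis}.

Section \ref{sec:model} describes the model, and Section \ref{sec:gen} relates minimax risks to $\Id$. Section \ref{sec:main} contains the results for three or more treatments, Section \ref{sec:smooth} adds smoothness, and Section \ref{sec:conc} concludes. Proofs are in the Appendix.

\section{The Model}\label{sec:model}

We observe $n\geq2$ independent copies of an outcome $Y$, a treatment $T$ in a set $\mathbf T$ with $J$ elements, and an instrument $Z\in\mathbf Z$ with distribution $P_Z$. There are no covariates. Each unit has potential outcomes $Y^\star=(Y^\star(t))_{t\in\mathbf T}$ and a type $T^\star:\mathbf Z\to\mathbf T$. We index types by a latent variable $U$ in a standard Borel space $\mathbf U$, so that $T^\star=t^\star(U,\cdot)$ for a known measurable map $t^\star$. We write $\chi_t(u,z)\equiv1\{t^\star(u,z)=t\}$.

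As in NPS, a known probability measure $\mu$ on $\mathbf U$ determines which types may occur, and a norm $\|\cdot\|_{\mathbf Q}$ on functions of $u$ encodes regularity. We require $\|f\|_\infty\leq\|f\|_{\mathbf Q}$ and $\|1\|_{\mathbf Q}=1$, and we fix a constant $L\geq2$.

\begin{assumption}\label{as:model}
(i) $T=t^\star(U,Z)$, $Y=Y^\star(T)$, and $Y^\star\in[-1,1]^J$; (ii) $(Y^\star,U)$ is independent of $Z$; (iii) $U$ has a density $q$ with respect to $\mu$, and $q$ and $g_t(u)\equiv q(u)E[Y^\star(t)|U=u]$ satisfy $\|q\|_{\mathbf Q}\leq L$ and $\|g_t\|_{\mathbf Q}\leq L$ for all $t$.
\end{assumption}

\begin{assumption}\label{as:overlap}
There is a $\delta_0>0$ with $\int\chi_t(u,z)d\mu(u)\geq\delta_0$ for all $t\in\mathbf T$, $z\in\mathbf Z$.
\end{assumption}

We call the case $\|\cdot\|_{\mathbf Q}=\|\cdot\|_\infty$ the \emph{bounded model}. It corresponds to Corollary 4.2 and Remark 5.1 of NPS. Assumption \ref{as:overlap} is used only for lower bounds.

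For a known bounded function $\ell$, the functionals about types and about outcomes are
\[
\lambda_T(\ell)\equiv E[\ell(U)],\qquad\qquad \lambda_t(\ell)\equiv E[Y^\star(t)\ell(U)].
\]
A \emph{group} is a measurable set $A\subseteq\mathbf U$ with $\mu(A)>0$. Its share is $\lambda_T(1_A)$. For two distinct treatments $a$ and $b$, fixed throughout, its average effect is
\[
\LATE(A)\equiv E[Y^\star(a)-Y^\star(b)|U\in A]=\frac{\lambda_a(1_A)-\lambda_b(1_A)}{\lambda_T(1_A)}.
\]
The minimax risk of a parameter $\lambda$ is $R_n(\lambda)\equiv\inf_{\hat\lambda}\sup E|\hat\lambda-\lambda|$. The supremum is over the distributions that satisfy Assumption \ref{as:model}, with $P_Z$ held fixed. For $\LATE(A)$ we also require $\lambda_T(1_A)\geq\mu(A)/L$, so that a small denominator plays no role. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that do not depend on $n$, or on scale parameters such as $h$ and $k$ below.

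\subsection{Examples}

\begin{example}\label{ex:bin}
Let $\mathbf T=\{0,1\}$, and let $\mu$ be supported on threshold rules in a scalar instrument or on the partially monotone types of \citet{MTW}. These are Examples 2.3 and 2.5 of NPS. Assumption \ref{as:overlap} holds if $\mu$ gives positive mass to always-takers and to never-takers.
\end{example}

\begin{example}\label{ex:rum}
Let $U$ be a vector of utilities and $Z$ a vector of prices, with
\begin{equation}\label{eq:rum}
t^\star(u,z)=\arg\max_{t\in\mathbf T}\,(u_t-z_t)
\end{equation}
and ties broken by a fixed rule. Only differences matter, so we regard $u$ and $z$ as points of $\mathbf U\equiv\mathbf R^J/\mathbf R(1,\dots,1)$, a space of dimension $d\equiv J-1$. Suppose the price of $a$ falls by $\delta>0$, moving the price vector from $z^0$ to $z^1$. The compliers on the margin between $b$ and $a$ are the \emph{switchers}
\[
\Asw\equiv\{u:t^\star(u,z^0)=b,\ t^\star(u,z^1)=a\}.
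\]
Their average effect is the analogue of the margin-specific effects in \citet{KW}.
\end{example}

\section{Types and Outcomes}\label{sec:gen}

In this section we turn the identification conditions of NPS into rates of convergence.

\subsection{Bounds on the Risk}

The restriction of the operator $\Id$ to arm $t$ and its adjoint are
\[
\Id_t\kappa(u)\equiv\int\kappa(z)\chi_t(u,z)dP_Z(z),\qquad \Id_t'f(z)\equiv\int f(u)\chi_t(u,z)d\mu(u).
\]
Let $\|\cdot\|_{P,2}$ and $\|\cdot\|_{\mu,1}$ be the norms of $L^2(P_Z)$ and $L^1(\mu)$, and set $\|\ell\|_*\equiv\sup\{\int\ell fd\mu:\|f\|_{\mathbf Q}\leq1\}$. Then $\|\ell\|_*\leq\|\ell\|_{\mu,1}$, with equality in the bounded model. We write $\eps\equiv n^{-1/2}$ throughout and define
\begin{align*}
K_t(\ell)&\equiv\inf_{\kappa}\Big\{\|\ell-\Id_t\kappa\|_*+\eps\|\kappa\|_{P,2}\Big\},\\
K_T(\ell)&\equiv\inf_{x\in\mathbf R,\,(\kappa_t)}\Big\{\|\ell-x-\sum_t\Id_t\kappa_t\|_*+\eps\sum_t\|\kappa_t\|_{P,2}\Big\}.
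\end{align*}
Clearly $K_T\leq K_t$. In the bounded model these quantities tend to zero exactly when $\ell$ is in the $L^1(\mu)$ closure of the corresponding range, which is the form of the identification criteria in NPS.

To estimate $\lambda_t(\ell)$, let $\hat w$ minimize $\|\ell-\sum_iw_i\chi_t(\cdot,Z_i)\|_*^2+\sum_iw_i^2$ over $w\in\mathbf R^n$, and set $\hat\lambda_t\equiv\sum_i\hat w_iY_i1\{T_i=t\}$. This estimator needs no knowledge or smoothness of $P_Z$.

\begin{lemma}\label{lm:up}
Under Assumption \ref{as:model}, $E|\hat\lambda_t-\lambda_t(\ell)|\leq3LK_t(\ell)$. Moreover, $R_n(\lambda_T(\ell))\leq3LK_T(\ell)$ and $R_n(\LATE(A))\lesssim K_a(1_A)+K_b(1_A)$, and these bounds are attained by estimators that do not use $P_Z$.
\end{lemma}

\begin{lemma}\label{lm:low}
Let Assumptions \ref{as:model} and \ref{as:overlap} hold, $\|f\|_{\mathbf Q}\leq1$, and $\xi\equiv(\delta_0/2J)^{1/2}$.
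\begin{itemize}
\item[(i)] If $\|\Id_t'f\|_{P,2}\leq\eps$, then $R_n(\lambda_t(\ell))\geq\frac\xi4|\int\ell fd\mu|$. If also $t\in\{a,b\}$, then $R_n(\LATE(A))\geq\frac\xi4|\int_Afd\mu|$.
\item[(ii)] If $\int fd\mu=0$ and $\|\Id_t'f\|_{P,2}\leq\eps$ for all $t$, then $R_n(\lambda_T(\ell))\geq\frac\xi4|\int\ell fd\mu|$.
\end{itemize}
\end{lemma}

In the bounded model the two lemmas match.

\begin{theorem}\label{th:K}
In the bounded model under Assumptions \ref{as:model} and \ref{as:overlap},
\[
R_n(\lambda_t(\ell))\asymp K_t(\ell),\qquad R_n(\lambda_T(\ell))\asymp K_T(\ell),\qquad R_n(\LATE(A))\asymp K_a(1_A)+K_b(1_A).
\]
\end{theorem}

\subsection{Special Case: Binary Treatments}

By Theorem \ref{th:K}, a group's share is never harder to estimate than its effect. With two treatments the converse also holds, because either arm determines the entire first stage.

\begin{corollary}\label{cor:bin}
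Consider the bounded model with $J=2$. Suppose that always-takers and never-takers each have positive $\mu$-measure and that $A$ contains neither. Then $R_n(\LATE(A))\asymp R_n(\lambda_T(1_A))$.
\end{corollary}

The corollary applies to Example \ref{ex:bin}, and it requires no form of monotonicity.

\section{Three or More Treatments}\label{sec:main}

We now study Example \ref{ex:rum}. Let $e_t\in\mathbf U$ be the image of the $t$-th unit vector. Raising all utilities by the same amount changes nothing, so
\begin{equation}\label{eq:sum}
\sum_{t\in\mathbf T}e_t=0.
\end{equation}
For each $t$ the vectors $\{e_s\}_{s\neq t}$ form a basis. The corresponding \emph{$t$-coordinates} of $u$ are $v_s(u)=u_s-u_t$. Changes between these coordinate systems have determinant $\pm1$, so all of them define the same Lebesgue measure. We denote it by $|\cdot|$ and its $L^p$ norms by $\|\cdot\|_p$. Apart from ties, in $t$-coordinates
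\begin{equation}\label{eq:orthant}
\chi_t(u,z)=\prod_{s\neq t}1\{v_s(u)\leq v_s(z)\}.
\end{equation}

\begin{assumption}\label{as:rum}
(i) Choices follow \eqref{eq:rum} with $J\geq3$; (ii) $\mu$ has a smooth, strictly positive Lebesgue density $m$, and $m$ and each of its derivatives are $O((1+\|u\|)^{-2d})$; (iii) $\mathbf Z$ is bounded; (iv) $Z$ has a bounded Lebesgue density $\pi$ that is bounded away from zero on an open set $O\subseteq\mathbf Z$ containing the segment from $z^0$ to $z^1$.
\end{assumption}

Part (ii) allows $\mu$ to be a probit or logit distribution. It is not a parametric restriction, since $\mu$ only serves as an envelope for the distribution of $U$. Parts (ii) and (iii) imply Assumption \ref{as:overlap}, so no treatment can be priced out of the market. The set $O$ is needed only for upper bounds. Assumptions \ref{as:model} and \ref{as:rum} are maintained from here on, and in this section we work in the bounded model.

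\subsection{Two Key Lemmas}

Let $\Delta_s^h\varphi(u)\equiv\varphi(u+he_s)-\varphi(u)$. For $S\subset\mathbf T$ and $h=(h_s)_{s\in S}$, let $\Delta_S^h\equiv\prod_{s\in S}\Delta_s^{h_s}$, with $\Delta_\emptyset^h$ the identity. The first lemma shows that arm $t$ has difficulty with a group whose indicator has nonzero mixed differences on a large set.

\begin{lemma}\label{lm:diff}
Let $B\subset\mathbf U$ be a ball, $S\subseteq\mathbf T\setminus\{t\}$, and $0<|h_s|\leq1$. If $\Delta_S^h1_A\neq0$ on a measurable set $H\subseteq B$, then
\[
K_t(1_A)\gtrsim\min\Big\{|H|,\ \frac{\eps|H|^{1/2}}{\prod_{s\in S}|h_s|}\Big\},
\]
with a constant that does not depend on $A$, $H$, or $h$.
\end{lemma}

The second lemma shows that every group runs into this difficulty. Fix a third treatment $c\notin\{a,b\}$ and let
\[
N\equiv\{u:u_c-u_a>\sup_{z\in\mathbf Z}(z_c-z_a)\}.
\]
This is an open set of types who never choose $a$.

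\begin{lemma}\label{lm:geo}
For every $\mu_0\in(0,1)$ there are a ball $B$ and a $\gamma>0$ with the following property. If $\mu(A)\geq\mu_0$ and $\mu(A\cap N)<\gamma$, then for every $h\in(0,1]$:
\begin{itemize}
\item[(i)] $|\{u\in B:\Delta_c^h1_A(u)\neq0\}|\geq\gamma h$; and
\item[(ii)] $|\{u\in B:\Delta_s^h\Delta_c^h1_A(u)\neq0\}|\geq\gamma h$ for some $s\neq c$.
\end{itemize}
\end{lemma}

Part (i) says that the group has a boundary in the direction $e_c$. Part (ii) follows from two facts. An indicator with a nonzero first difference also has a nonzero second difference. By \eqref{eq:sum}, a second difference along $e_c$ is a sum of mixed differences. Since the pair $\{s,c\}$ cannot contain both $a$ and $b$, Lemma \ref{lm:diff} then applies to at least one of the two arms being compared.

\subsection{Main Result}

\begin{theorem}\label{th:main}
In the bounded model, for every $J\geq3$:
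\begin{itemize}
\item[(i)] For each $\mu_0\in(0,1)$, $\ \inf_{A:\mu(A)\geq\mu_0}R_n(\LATE(A))\gtrsim n^{-1/5}$.
\item[(ii)] $R_n(\LATE(\Asw))\asymp n^{-1/5}$, whereas $R_n(\lambda_T(1_{\Asw}))\lesssim n^{-1/3}(\log n)^{J-2}$.
\end{itemize}
\end{theorem}

The infimum in part (i) is taken for each $n$. It therefore does not help to tailor the group to the sample size or to the distribution of prices. Part (ii) shows that the switchers are rate optimal and that Corollary \ref{cor:bin} does not extend beyond two treatments.

The upper bounds rest on an inversion of $\Id_t$, which is the cross-derivative argument of \citet{LS} applied to one arm. Let $\partial_s$ be the derivative along $e_s$ and $D_t\equiv\prod_{s\neq t}\partial_s$. Suppose that $\varphi$ is smooth, that it vanishes whenever some $t$-coordinate is sufficiently large, and that $D_t\varphi$ has compact support in $O$. Integrating $D_t\varphi$ over the prices in \eqref{eq:orthant} gives
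\begin{equation}\label{eq:inv}
\varphi=\Id_t\kappa\quad\text{for}\quad\kappa=(-1)^dD_t\varphi/\pi,\qquad\text{and}\qquad\|\kappa\|_{P,2}\lesssim\|D_t\varphi\|_2.
\end{equation}
Thus $\kappa$ has the form $\nu/\pi$ with $\nu$ known, as in the estimators of NPS. We take $\varphi$ to be a sum of smoothed pieces of $1_A$ with different bandwidths in different directions. This is what keeps the rate from deteriorating with $J$.

\begin{remark}
By \eqref{eq:inv}, an effect weighted by a smooth function $\ell\geq0$ with compact support in $O$ is estimable at rate $n^{-1/2}$. The rate $n^{-1/5}$ is the cost of requiring the weight to describe a subpopulation of types.
\end{remark}

\subsection{The Shape of the Group}

We next compute the rate for a given group. Say that $A$ is \emph{covered in arm $t$} if its $t$-coordinates are bounded above and the distributional derivative $D_t1_A$ has compact support in $O$. Any group whose closure is a compact subset of $O$ is covered in every arm. The switchers are covered in arms $a$ and $b$.

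For a vector $k=(k_s)_{s\neq t}$ of nonnegative integers, let $|k|\equiv\sum_sk_s$, $k^*\equiv\max_sk_s$, and $S(k)\equiv\{s:k_s\geq1\}$. Given a ball $B$, set
\[
\omega_k\equiv\sup_{|h_s|\leq2^{-k_s}}\big|\{u\in B:\Delta_{S(k)}^h1_A(u)\neq0\}\big|,\qquad\Gamma_k\equiv\min\{\omega_k,\ \eps2^{|k|}\omega_k^{1/2}\}.
\]

\begin{theorem}\label{th:shape}
In the bounded model, if $A$ is covered in arm $t$ and $B$ is sufficiently large, then
\[
\sup_k\Gamma_k\ \lesssim\ R_n(\lambda_t(1_A))\ \lesssim\ \sum_k\Gamma_k.
\]
If $\omega_k\lesssim2^{-\beta k^*}$ for some $\beta>0$, the two bounds differ by a factor of order at most $(\log n)^d$.
\end{theorem}

The last condition holds with $\beta=1$ whenever $A$ has locally finite perimeter. For polyhedra the formula is explicit. A facet is described by an equation $\sum_s\beta_su_s=\text{const}$ with $\sum_s\beta_s=0$. Define its \emph{order in arm $t$} to be the number of $s\neq t$ with $\beta_s\neq0$.

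\begin{corollary}\label{cor:poly}
In the bounded model:
\begin{itemize}
\item[(i)] If $A$ is a convex polyhedron covered in arm $t$ and $p$ is the largest order of its facets in that arm, then
$n^{-1/(2p+1)}\lesssim R_n(\lambda_t(1_A))\lesssim n^{-1/(2p+1)}(\log n)^{J-2}$.
\item[(ii)] If $A$ is a bounded domain with $C^1$ boundary and closure in $O$, then $R_n(\LATE(A))\asymp n^{-1/(2J-1)}$.
\end{itemize}
\end{corollary}

\noindent\textbf{Example \ref{ex:rum} (cont.)} The facets of $\Asw$ have the form $u_s-u_b=\text{const}$. All have order one in arm $b$, but those with $s\neq a$ have order two in arm $a$. The slow rate therefore comes entirely from the outcome in the treatment that the switchers enter. By contrast, the Wald ratio between $z^0$ and $z^1$, which pools all margins, involves only the orthants \eqref{eq:orthant} in their own arms. It is estimable at rate $n^{-1/3}$ up to logarithms. Separating it by margin lowers the exponent from $1/3$ to $1/5$.

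\subsection{Experiments}

With a binary treatment, the slow rate disappears if an experimenter assigns the two prices $z^0$ and $z^1$. To see whether design can do the same here, drop Assumption \ref{as:rum}(iv). Let each $Z_i\in\mathbf Z$ be chosen, possibly at random, as a function of the first $i-1$ observations. Write $R_n^{\rm exp}$ for the minimax risk when the infimum is also taken over these designs.

\begin{theorem}\label{th:exp}
In the bounded model, $\inf_{A:\mu(A)\geq\mu_0}R_n^{\rm exp}(\LATE(A))\gtrsim n^{-1/4}$ for each $\mu_0\in(0,1)$. If $\mathbf Z$ contains a neighborhood of the segment from $z^0$ to $z^1$, then $R_n^{\rm exp}(\LATE(\Asw))\asymp n^{-1/4}$ and $R_n^{\rm exp}(\lambda_T(1_{\Asw}))\lesssim n^{-1/2}$. Both upper bounds are attained by nonadaptive designs.
\end{theorem}

\section{Smoothness}\label{sec:smooth}

We now let $\|\cdot\|_{\mathbf Q}$ be the H\"older norm of order $\alpha>0$ on $\mathbf U$. It bounds the derivatives of order up to $\lceil\alpha\rceil-1$, and the H\"older constants of the highest ones for the exponent $\alpha-\lceil\alpha\rceil+1$. Thus $\alpha=1$ is the Lipschitz case.

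Smoothness creates a new possibility. A finely divided group is hard to distinguish from a smooth weight, and smooth weights are easy to estimate. A fixed set cannot resemble a smooth weight at all scales, however. The next theorem determines how much can be gained in this way. Let
\[
r(\alpha)\equiv\max\Big\{\frac{\alpha+1}{2\alpha+5},\ \frac{\alpha}{2\alpha+2}\Big\},
\]
and note that the first term is the larger one exactly when $\alpha<2$.

\begin{theorem}\label{th:smooth}
In the H\"older model of order $\alpha$, for every $J\geq3$:
\begin{itemize}
\item[(i)] If $\alpha<2$, no group has $R_n(\LATE(A))=o(n^{-r(\alpha)})$, and $R_n(\LATE(\Asw))\lesssim n^{-r(\alpha)}$.
\item[(ii)] If $\alpha\geq2$, no group has $R_n(\LATE(A))\lesssim n^{-r}$ for some $r>r(\alpha)$. The group $A^\circ$ in \eqref{eq:digit} below has $R_n(\LATE(A^\circ))\lesssim n^{-r(\alpha)}\log n$.
\item[(iii)] For every $\alpha>0$, no group of locally finite perimeter has $R_n(\LATE(A))=o(n^{-(\alpha+1)/(2\alpha+5)})$.
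\end{itemize}
\end{theorem}

Unlike Theorem \ref{th:main}(i), these lower bounds concern a fixed group and hold along a subsequence of sample sizes.

To define $A^\circ$, use $b$-coordinates and let $\zeta\equiv v(z^0)$. List the treatments other than $a$ and $b$ as $c_1,\dots,c_{d-1}$. Up to a null set,
\begin{equation}\label{eq:sw}
\Asw=\{\zeta_a-\delta\leq v_a<\zeta_a,\ \ v_{c_i}\leq\zeta_{c_i}\text{ for all }i\}.
\end{equation}
Let $y\equiv(v_a-\zeta_a+\delta)/\delta$, and for $y\in[0,1)$ let $y[j]$ be its $j$-th binary digit. For $\delta'>0$ small enough that the box $[\zeta_a-\delta,\zeta_a]\times\prod_i[\zeta_{c_i},\zeta_{c_i}+\delta']$ lies in $O$, set
\begin{equation}\label{eq:digit}
A^\circ\equiv\{0\leq y<1,\ v_{c_i}\leq\zeta_{c_i}+\delta'W_i(y)\text{ for all }i\},\qquad W_i(y)\equiv\sum_{l\geq0}\frac{y[2^{\,i+l(d-1)}]}{2^{l+1}}.
\end{equation}
The group $A^\circ$ uses remote digits of one utility difference to randomize the cutoffs for the others. We do not propose it as a target for applied work. Its role is to show that the restriction $\alpha<2$ in part (i) cannot be relaxed to any larger threshold.

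\section{Conclusion}\label{sec:conc}

The distinction between types and outcomes in NPS has no effect on rates when the treatment is binary. Under random utility with three or more treatments it has a polynomial effect, which no choice of subpopulation and no experiment with bounded prices can remove. Our results treat the price coefficients as known and omit covariates. The lower bounds carry over to any larger model that contains ours. Whether the upper bounds survive estimation of the utility index is a question we have not addressed.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{lemma}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use twice the following bound, obtained by summing two geometric series. For fixed $x,y>0$ and all $X,V>0$,
\begin{equation}\label{eq:geom}
\sum_{i\in\mathbb Z}\min\{X2^{-xi},\,V2^{yi}\}\lesssim X^{y/(x+y)}V^{x/(x+y)}.
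\end{equation}

\subsection{Proofs for Section \ref{sec:gen}}

\begin{proof}[Proof of Lemma \ref{lm:up}]
Let $\iota(w)\equiv\|\ell-\sum_iw_i\chi_t(\cdot,Z_i)\|_*$. Given $Z_1,\dots,Z_n$, the estimator $\hat\lambda_t$ has mean $\int\sum_i\hat w_i\chi_t(u,Z_i)g_t(u)d\mu(u)$ and variance at most $\|\hat w\|^2$. Its conditional risk is therefore at most
\[
L\iota(\hat w)+\|\hat w\|\leq\sqrt2L\,(\iota(w)+\|w\|)\qquad\text{for every }w\in\mathbf R^n.
\]
Take $w_i=\kappa(Z_i)/n$ with $\kappa\in L^2(P_Z)$. For each $u$, the sum $\sum_iw_i\chi_t(u,Z_i)$ has mean $\Id_t\kappa(u)$ and variance at most $\eps^2\|\kappa\|_{P,2}^2$. Since $\|\cdot\|_*\leq\|\cdot\|_{\mu,1}$, Fubini's theorem gives $E\iota(w)\leq\|\ell-\Id_t\kappa\|_*+\eps\|\kappa\|_{P,2}$. Also $E\|w\|\leq\eps\|\kappa\|_{P,2}$. The first claim follows because $2\sqrt2\leq3$.

For $\lambda_T$, choose $(\hat x,\hat w)$ to minimize $\|\ell-x-\sum_{i,t}w_{it}\chi_t(\cdot,Z_i)\|_*^2+\sum_{i,t}w_{it}^2$, taking the smallest $\hat x$ if there are several. Set $\hat\lambda_T\equiv\hat x+\sum_i\hat w_{iT_i}$. The same argument applies, with $q$ in place of $g_t$ and $w_{it}=\kappa_t(Z_i)/n$.

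For $\LATE(A)$, take $\ell=1_A$ and use $(\hat\lambda_a-\hat\lambda_b)/\max\{\hat\lambda_T,\mu(A)/L\}$. Since $|\LATE(A)|\leq2$, its error is at most $L/\mu(A)$ times $|\hat\lambda_a-\lambda_a|+|\hat\lambda_b-\lambda_b|+2|\hat\lambda_T-\lambda_T|$. The claim follows from $K_T\leq K_a$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:low}]
We use Le Cam's two-point method \citep[Chapter 2]{Tsy}. Suppose two distributions in the model give parameter values $\lambda^0,\lambda^1$, and the corresponding laws of the sample have Kullback--Leibler divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. The two risks of any estimator then sum to at least $|\lambda^1-\lambda^0|/2$, so $R_n\geq|\lambda^1-\lambda^0|/4$.

Write $P_t\equiv\Id_t'1\geq\delta_0$. For part (i), let $U\sim\mu$, $Y^\star(s)=0$ for $s\neq t$, and $Y^\star(t)\in\{-1,1\}$. Let $E[Y^\star(t)|U]$ equal $0$ under the first distribution and $\xi f(U)$ under the second. Given $Z=z$, only the cells $\{T=t,Y=\pm1\}$ differ. Their probabilities change from $P_t(z)/2$ to $(P_t(z)\pm\xi\Id_t'f(z))/2$. The conditional Kullback--Leibler divergence is at most the chi-squared divergence, which is
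\begin{equation}\label{eq:chi}
\xi^2(\Id_t'f(z))^2/P_t(z)\leq(\Id_t'f(z))^2/(2J).
\end{equation}
The divergence for the sample is thus at most $1/2$. The values of $\lambda_t(\ell)$ differ by $\xi|\int\ell fd\mu|$. If $t\in\{a,b\}$, those of $\LATE(A)$ differ by $\xi|\int_Afd\mu|/\mu(A)\geq\xi|\int_Afd\mu|$.

For part (ii), let $Y^\star=0$ and compare $q=1$ with $q=1+\xi f$. The conditional chi-squared divergence is the sum of the left side of \eqref{eq:chi} over $t$, and we conclude in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:K}]
Give $L^1(\mu)\times L^2(P_Z)$ the norm $\|\cdot\|_{\mu,1}+\eps\|\cdot\|_{P,2}$. Then $K_t(\ell)$ is the distance from $(\ell,0)$ to the subspace $\{(\Id_t\kappa,\kappa)\}$, whose annihilator is $\{(f,-\Id_t'f):f\in L^\infty(\mu)\}$. By the Hahn--Banach theorem,
\begin{equation}\label{eq:dual}
K_t(\ell)=\max\Big\{\int\ell fd\mu:\ \|f\|_\infty\leq1,\ \|\Id_t'f\|_{P,2}\leq\eps\Big\}.
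\end{equation}
In the same way, $K_T(\ell)$ is the maximum of $\int\ell fd\mu$ subject to $\|f\|_\infty\leq1$, $\int fd\mu=0$, and $\max_t\|\Id_t'f\|_{P,2}\leq\eps$. Lemma \ref{lm:low} now gives the lower bounds and Lemma \ref{lm:up} the upper bounds.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bin}]
Assumption \ref{as:overlap} holds, so by Theorem \ref{th:K} and symmetry it suffices to show that $K_a(1_A)\lesssim K_T(1_A)$. Since $\chi_a+\chi_b=1$, we have $x+\Id_a\kappa_a+\Id_b\kappa_b=x'+\Id_a\kappa$, where $\kappa=\kappa_a-\kappa_b$ and $x'=x+E\kappa_b(Z)$. Both $1_A$ and $\Id_a\kappa$ vanish on the set $N_a$ of types who never choose $a$. Hence $|x'|\mu(N_a)\leq\|1_A-x'-\Id_a\kappa\|_{\mu,1}$. Dropping $x'$ therefore multiplies the approximation error by at most $1+1/\mu(N_a)$, while $\|\kappa\|_{P,2}\leq\|\kappa_a\|_{P,2}+\|\kappa_b\|_{P,2}$.
\end{proof}

\subsection{Proofs for Section \ref{sec:main}}

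The upper bounds use the following decomposition. Set $\alpha=0$ in the bounded model. Let $\rho$ be a smooth function on $\mathbf R$ with integral one, vanishing moments of orders $1,\dots,\lceil\alpha\rceil$, and support in a sufficiently small neighborhood of zero inside $[-1/2,1/2]$. Put $\rho_j\equiv2^j\rho(2^j\cdot)$, $\eta_0\equiv\rho_0$, and $\eta_j\equiv\rho_j-\rho_{j-1}$ for $j\geq1$. Given a group $A$ and one of the $J$ coordinate systems, define
\begin{equation}\label{eq:lk}
\ell_k\equiv\Big(\bigotimes_s\eta_{k_s}\Big)*1_A.
\end{equation}
The properties of these functions that we need are in Lemmas \ref{lm:dec} and \ref{lm:sw}, at the end of this subsection.

\begin{proof}[Proof of Lemma \ref{lm:diff}]
Let $\sigma\equiv\mathrm{sign}(\Delta_S^h1_A)1_H$, $f\equiv(\Delta_S^{-h}\sigma)/m$, and $\bar h\equiv\prod_{s\in S}|h_s|$. The function $f$ is supported in a fixed ball, so $\|f\|_\infty\lesssim1$. Because $\Delta_S^h1_A$ is integer valued,
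\begin{equation}\label{eq:signal}
\int_Afd\mu=\int\sigma\,\Delta_S^h1_A\,du\geq|H|.
\end{equation}
Similarly, $\Id_t'f(z)=\int\sigma(u)\Delta_S^h\chi_t(u,z)du$, with the differences taken in $u$. By \eqref{eq:orthant}, apart from ties,
\[
|\Delta_S^h\chi_t(u,z)|\leq\Xi(u,z)\equiv\prod_{s\in S}1\{|v_s(u)-v_s(z)|\leq|h_s|\}.
\]
Since $B$ is bounded, $\int_B\Xi(u,z)du\lesssim\bar h$ for every $z$. In particular,
\begin{equation}\label{eq:sup}
\sup_z|\Id_t'f(z)|\lesssim\bar h.
\end{equation}
Since $\pi$ is bounded and has bounded support, we also have $\int\Xi(u,z)dP_Z(z)\lesssim\bar h$ for every $u$. Therefore
\[
\|\Id_t'f\|_{P,2}^2\leq\int\Big(\int_B\Xi\,du\Big)\Big(\int_H\Xi\,du\Big)dP_Z\lesssim\bar h^2|H|.
\]
Dividing $f$ by a constant multiple of $\max\{1,\bar h|H|^{1/2}/\eps\}$ makes it feasible in \eqref{eq:dual}. The claim follows from \eqref{eq:signal}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:geo}]
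Choose a ball $B_0$ with $\mu(B_0)\geq1-\mu_0/2$. Then $|A\cap B_0|\geq2\gamma_0$, where $\gamma_0\equiv\mu_0/(4\sup m)$. Choose $x>0$ such that $B_0+ye_c\subset N$ for all $y\geq x$, and a ball $B_1$ containing $B_0+[0,x+1]e_c$. If $\gamma\leq\gamma_0\inf_{B_1}m$, then $\mu(A\cap N)<\gamma$ implies $|A\cap N\cap B_1|\leq\gamma_0$. Let $j\equiv\lceil x/h\rceil$, so that $x\leq jh\leq x+1$. By telescoping,
\[
\gamma_0\leq|A\cap B_0|-|A\cap(B_0+jhe_c)|\leq\int_{B_0}|\Delta_c^{jh}1_A|\leq j\int_{B_1}|\Delta_c^h1_A|.
\]
Hence $F\equiv\Delta_c^h1_A$ is nonzero on a subset of $B_1$ of measure at least $\gamma_0h/(x+1)$.

At any point $u$ with $F(u)\neq0$, we claim that
\[
F(u)-F(u-he_c)=1_A(u+he_c)-2\cdot1_A(u)+1_A(u-he_c)\neq0.
\]
Indeed, the expression is at least $1$ if $1_A(u)=0$ and at most $-1$ if $1_A(u)=1$. Now list the treatments other than $c$ as $s_1,\dots,s_d$. By \eqref{eq:sum} we have $-he_c=\sum_ihe_{s_i}$, and so
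\[
F(u-he_c)-F(u)=\sum_{i=1}^d\Delta_{s_i}^hF\Big(u+h\sum_{l<i}e_{s_l}\Big).
\]
Consequently some $\Delta_{s_i}^hF$ is nonzero on a set of measure at least $\gamma_0h/(d(x+1))$ inside a fixed ball $B\supset B_1$. Both claims follow once $\gamma$ is also at most $\gamma_0/(d(x+1))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By \eqref{eq:dual} and Lemma \ref{lm:low}, $R_n(\LATE(A))\geq\frac\xi4\max\{K_a(1_A),K_b(1_A)\}$ for every group $A$. Suppose $\mu(A)\geq\mu_0$. If $\mu(A\cap N)\geq\gamma$, then $f=1_{A\cap N}$ has $\Id_a'f=0$ on $\mathbf Z$, and $K_a(1_A)\geq\gamma$. Otherwise take $s$ from Lemma \ref{lm:geo}(ii) and $t\in\{a,b\}\setminus\{s\}$. Lemma \ref{lm:diff} with $S=\{s,c\}$ gives
\[
K_t(1_A)\gtrsim\min\{h,\ \eps h^{-3/2}\}.
\]
The choice $h=n^{-1/5}$ proves part (i).

For part (ii) we allow any $\alpha\in[0,2)$, since the same bound is needed in Section \ref{sec:smooth}. Apply Lemmas \ref{lm:dec} and \ref{lm:sw}, with $I$ the finite set of $k$ for which the second term in the minimum below is the smaller one. This gives
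\[
K_a(1_{\Asw})+K_b(1_{\Asw})\lesssim\sum_k\min\{2^{-|k|-\alpha k^*},\ \eps2^{k^*+|k|/2}\}.
\]
At most $d(j+1)^d$ vectors $k$ have $k^*=i$ and $|k|=i+j$. Let $\theta_0\equiv(2\alpha+2)/(2\alpha+5)$. By \eqref{eq:geom}, the sum is bounded by a multiple of
\begin{equation}\label{eq:swrate}
\sum_{j\geq0}(j+1)^d\sum_i\min\{2^{-j}2^{-(1+\alpha)i},\ \eps2^{j/2}2^{3i/2}\}\lesssim\eps^{\theta_0}\sum_{j\geq0}(j+1)^d2^{-j(1-3\theta_0/2)}\lesssim\eps^{\theta_0}.
\end{equation}
The last series converges because $\theta_0<2/3$ when $\alpha<2$. By Lemma \ref{lm:up}, $R_n(\LATE(\Asw))\lesssim n^{-(\alpha+1)/(2\alpha+5)}$, which is $n^{-1/5}$ for $\alpha=0$. Finally, for $\alpha=0$ the same lemmas give
\[
K_T(1_{\Asw})\leq K_b(1_{\Asw})\lesssim\sum_{j\geq0}(j+1)^{d-1}\min\{2^{-j},\eps2^{j/2}\}\lesssim\eps^{2/3}(\log n)^{d-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:shape}]
By Theorem \ref{th:K} it suffices to bound $K_t(1_A)$. The lower bound is Lemma \ref{lm:diff}, because $\prod_{s\in S(k)}|h_s|\leq2^{-|k|}$.

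For the upper bound, use \eqref{eq:lk} in $t$-coordinates. Choose $M$ so that every $D_t\ell_k$ is supported in $[-M,M]^d$. Let $B'\equiv[-M-1,M]^d$, and let $B$ contain $[-M-2,M+2]^d$. By \eqref{eq:inv}, $\ell_k(v)$ equals $(-1)^d$ times the integral of $D_t\ell_k$ over $\prod_s[v_s,\infty)$. Hence $\ell_k$ vanishes if some $v_s>M$, and it does not depend on $v_s$ in the region $v_s\leq-M$. As $m\lesssim\prod_s(1+|v_s|)^{-2}$, it follows that $\|\ell_k\|_{\mu,1}\lesssim\int_{B'}|\ell_k|$.

For $j\geq1$, both $\eta_j$ and $\eta_j'$ have integral zero and support in $[-2^{-j},2^{-j}]$. With $S=S(k)$, we can therefore write
\[
\ell_k(u)=\int\prod_s\eta_{k_s}(x_s)\ \big(\Delta_S^{-x}1_A\big)\Big(u-\sum_{s\notin S\cup\{t\}}x_se_s\Big)dx.
\]
The same formula holds for $D_t\ell_k$, with $\eta'$ in place of $\eta$. We have $\|\eta_j\|_1\lesssim1$, $\|\eta_j'\|_1\lesssim2^j$, and $|\Delta_S^{-x}1_A|\leq2^d$. Minkowski's inequality on $B'$ thus gives
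\[
\|\ell_k\|_{\mu,1}\lesssim\omega_k,\qquad\|D_t\ell_k\|_2\lesssim2^{|k|}\omega_k^{1/2}.
\]
Apply Lemma \ref{lm:dec} with $I=\{k:\eps2^{|k|}\omega_k^{1/2}<\omega_k\}$, which is finite because $\omega_k\leq|B|$. This proves the upper bound.

For the last claim, take $C$ large. The terms with $k^*>C\log n$ sum to $O(\eps)$, and $\Gamma_0\gtrsim\eps$ because $\omega_0=|A\cap B|>0$. There are $O((\log n)^d)$ other terms.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
We work in $t$-coordinates, in which the order of a facet is the number of nonzero coordinates of its normal.

\emph{Lower bounds.} Suppose that near a boundary point the group coincides, up to a null set, with $\{G\leq0\}$ for a $C^1$ function $G$. Suppose also that $\partial_sG\neq0$ at that point for every $s$ in a set $S$ of size $p$. Let $h_s\equiv h\,\mathrm{sign}(\partial_sG)$ with $h$ small, and let $u^+\equiv u+\sum_{s\in S}h_se_s$. For a small constant $\gamma_1>0$, consider the points $u$ nearby with $0<G(u^+)<\gamma_1h$. They form a set of measure $\gtrsim h$. For each of them, $G$ is negative at all the other $2^p-1$ points entering $\Delta_S^h1_A(u)$, so $\Delta_S^h1_A(u)\neq0$ almost everywhere on this set. Lemma \ref{lm:diff} gives $K_t(1_A)\gtrsim\min\{h,\eps h^{1/2-p}\}$, which is of order $n^{-1/(2p+1)}$ for $h\asymp n^{-1/(2p+1)}$.

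In part (i), apply this at a relative interior point of a facet of order $p$. In part (ii), apply it at a point maximizing $\sum_sv_s$ over the closure of $A$. The normal there is proportional to $(1,\dots,1)$, so $p=d$.

\emph{Upper bound in (i).} We show that $\omega_k\lesssim2^{-|k|/p}$. Let $S=S(k)$ and $|h_s|\leq2^{-k_s}$, and suppose $\Delta_S^h1_A(u)\neq0$. For each $s\in S$, some edge in direction $e_s$ of the box spanned by $u$ and the steps $h$ has exactly one endpoint in $A$. That edge meets a facet hyperplane whose normal $\beta^{(s)}$ has a nonzero $s$-th coordinate. Thus $u$ lies in one of a bounded number of sets of the form $\bigcap_{s\in S}V_s$, where $V_s$ is a slab with normal $\beta^{(s)}$ and width $O(2^{-k_s})$.

Fix one such intersection. Order $S$ as $s_1,s_2,\dots$ with $k_{s_1}\geq k_{s_2}\geq\cdots$. Retain $s_i$ if $\beta^{(s_i)}$ is not in the span of the earlier normals. Suppose $j$ of the first $i$ elements are retained. Each of $s_1,\dots,s_i$ is then a nonzero coordinate of one of those $j$ normals, so $i\leq jp$. It follows that whenever $S$ has more than $jp$ elements, the $(j+1)$-th retained element appears by position $jp+1$. The retained elements therefore satisfy
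\[
\sum_{\text{retained}}k_s\geq k_{s_1}+k_{s_{p+1}}+k_{s_{2p+1}}+\cdots\geq|k|/p.
\]
Their normals are linearly independent and come from a finite list. Hence the intersection has measure $O(2^{-|k|/p})$ within $B$. Theorem \ref{th:shape} now bounds the risk by a multiple of
\[
\sum_{j\geq0}(j+1)^{d-1}\min\{2^{-j/p},\ \eps2^{j(1-1/(2p))}\}\lesssim\eps^{2/(2p+1)}(\log n)^{d-1}.
\]

\emph{Upper bound in (ii).} Let $\varphi\equiv\rho_j^{\otimes d}*1_A$. Both $1_A-\varphi$ and $D_t\varphi$ vanish outside a neighborhood of the boundary of measure $O(2^{-j})$. They are bounded by $O(1)$ and $O(2^{jd})$, respectively. By \eqref{eq:inv}, $K_t(1_A)\lesssim2^{-j}+\eps2^{j(d-1/2)}$. Take $2^j\asymp n^{1/(2d+1)}$ and apply Theorem \ref{th:K}, noting that $2d+1=2J-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exp}]
Use the two distributions from the proof of Lemma \ref{lm:low}(i). The rule that generates $Z_i$ from past data is the same under both. By \eqref{eq:chi} and the chain rule for the Kullback--Leibler divergence, the conclusion of that lemma holds under every design, provided $\sup_{z\in\mathbf Z}|\Id_t'f(z)|\leq\eps$.

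If $\mu(A\cap N)\geq\gamma$, take $f=1_{A\cap N}$ and $t=a$. Otherwise take $s$ and the set $H$ from Lemma \ref{lm:geo}(ii), $t\in\{a,b\}\setminus\{s\}$, and $f$ as in the proof of Lemma \ref{lm:diff} with $S=\{s,c\}$. Neither Lemma \ref{lm:geo} nor the bounds \eqref{eq:signal} and \eqref{eq:sup} involve $P_Z$. They give $\int_Afd\mu\gtrsim h$ and $\sup_z|\Id_t'f(z)|\lesssim h^2$. Taking $h=n^{-1/4}$ and dividing $f$ by a constant proves the lower bound.

For the upper bound, let $O\subseteq\mathbf Z$ be an open neighborhood of the segment and let $\ell_k$ be as in Lemma \ref{lm:sw}. Set $I\equiv\{k:\eps2^{k^*}\leq2^{-|k|}\}$, $\varphi\equiv\sum_{k\in I}\ell_k$, and $\nu_t\equiv(-1)^dD_t\varphi$. Draw prices independently from the density $\pi$ proportional to $|\nu_a|+|\nu_b|$. For $t\in\{a,b\}$, let $\kappa_t\equiv\nu_t/\pi$, with $0/0=0$. Then $\Id_t\kappa_t=\varphi$ as in \eqref{eq:inv}, and $|\kappa_t|\leq\|\nu_a\|_1+\|\nu_b\|_1$. Lemma \ref{lm:sw} and \eqref{eq:geom} yield
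\[
K_t(1_{\Asw})\lesssim\sum_{j\geq0}(j+1)^d\sum_i\min\{2^{-j}2^{-i},\eps2^i\}\lesssim\eps^{1/2}.
\]
Lemma \ref{lm:up}, whose constants do not depend on $P_Z$, gives the rate $n^{-1/4}$. Finally, the share of $\Asw$ equals $P(T=b|Z=z^0)-P(T=b|Z=z^1)$. It is estimated at rate $n^{-1/2}$ by assigning half of the sample to each of the two prices.
\end{proof}

\begin{lemma}\label{lm:dec}
Let $A$ be covered in arm $t$, and define $\ell_k$ by \eqref{eq:lk} in any of the $J$ coordinate systems. Then \eqref{eq:inv} applies to each $\ell_k$. For every finite set $I$, we have $\|1_A-\sum_{k\in I}\ell_k\|_*\leq\sum_{k\notin I}\|\ell_k\|_*$ and
\[
K_t(1_A)\lesssim\sum_{k\notin I}\|\ell_k\|_*+\eps\sum_{k\in I}\|D_t\ell_k\|_2.
\]
\end{lemma}

\begin{proof}
Each $\ell_k$ is smooth and vanishes when some $t$-coordinate is large. Since $D_t$ commutes with convolution and the support of $\rho$ is small, all the $D_t\ell_k$ are supported in one compact subset of $O$. So \eqref{eq:inv} applies. Next, $\sum_{k:k^*\leq j}\ell_k=\rho_j^{\otimes d}*1_A$. These functions are uniformly bounded and converge to $1_A$ almost everywhere, hence in $L^1(\mu)$ and in $\|\cdot\|_*$. The triangle inequality gives the first bound. The second follows by applying \eqref{eq:inv} to $\sum_{k\in I}\ell_k$.
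\end{proof}

\begin{lemma}\label{lm:sw}
The group $\Asw$ is covered in arms $a$ and $b$. If $\ell_k$ is defined by \eqref{eq:lk} for $\Asw$ in $b$-coordinates, then for every $\alpha\geq0$,
\[
\|\ell_k\|_*\lesssim2^{-|k|-\alpha k^*},\qquad\|D_b\ell_k\|_2\lesssim2^{|k|/2},\qquad\|D_a\ell_k\|_2\lesssim2^{k^*+|k|/2},
\]
and $\|D_a\ell_k\|_1+\|D_b\ell_k\|_1\lesssim2^{k^*}$.
\end{lemma}

\begin{proof}
By \eqref{eq:sw}, the $b$-coordinates are bounded above on $\Asw$. So are the $a$-coordinates, which are $-v_a$ and $v_{c_i}-v_a$. Let $D\equiv\prod_i\partial_{c_i}$. The distribution $D1_{\Asw}$ is supported on the segment from $z^0$ to $z^1$. By \eqref{eq:sum},
\begin{equation}\label{eq:Da}
D_b=\partial_aD,\qquad D_a=\partial_bD=-D_b-\sum_i\partial_{c_i}D.
\end{equation}
Hence $\Asw$ is covered in both arms.

Since $\Asw$ is a product of intervals, $\ell_k(v)=\prod_s\psi_{s,k_s}(v_s)$, where $\psi_{s,j}$ is the convolution of $\eta_j$ with the indicator of the $s$-th interval. For $j\geq1$, $\psi_{s,j}$ is a signed sum of one or two translates of $x\mapsto\int_x^\infty\eta_j$. That function is supported in $[-2^{-j},2^{-j}]$, and its $l$-th derivative is $O(2^{jl})$. Integration by parts shows that it is orthogonal to polynomials of degree less than $\lceil\alpha\rceil$. For $j=0$, the functions $\psi_{s,0}$ are bounded, and $\psi_{a,0}$ and all the $\psi_{s,0}'$ are smooth with compact support. For $p\in\{1,2\}$ and all $j\geq0$, we obtain
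\[
\|\psi_{a,j}\|_p\lesssim1,\qquad\|\psi_{s,j}'\|_p\lesssim2^{j(1-1/p)},\qquad\|\psi_{s,j}''\|_p\lesssim2^{j(2-1/p)}.
\]
Together with \eqref{eq:Da}, these imply the bounds on $D_a\ell_k$ and $D_b\ell_k$.

Finally, let $\|f\|_{\mathbf Q}\leq1$. On the unit ball around $v$, the H\"older norm of $fm$ (the sup norm if $\alpha=0$) is $O(\prod_s(1+|v_s|)^{-2})$. The case $k=0$ is immediate. Otherwise, in $\int\ell_kfm\,dv$ integrate first over a coordinate $s$ with $k_s=k^*$. If $\alpha>0$, subtract the Taylor polynomial of $fm$ in that coordinate on each piece of $\psi_{s,k^*}$. This contributes a factor $O(2^{-(1+\alpha)k^*})$. Each remaining coordinate contributes $\int|\psi_{s,k_s}(x)|(1+|x|)^{-2}dx\lesssim2^{-k_s}$.
\end{proof}

\subsection{Proofs for Section \ref{sec:smooth}}

\begin{proof}[Proof of Theorem \ref{th:smooth}]
The upper bound in part (i) was proved in \eqref{eq:swrate}. We prove the three lower bounds together and then turn to $A^\circ$.

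\emph{Step 1: What a fast rate implies.} Let $\theta_0=(2\alpha+2)/(2\alpha+5)$ as before, and let $\theta_1\equiv(\alpha+1)/(\alpha+2)>\theta_0$. Suppose that a group $A$ satisfies
\begin{equation}\label{eq:hyp}
R_n(\LATE(A))=o(n^{-\theta/2})\qquad\text{for some }\theta\in[\theta_0,\theta_1).
\end{equation}
Let $t\in\{a,b\}$, $\|f\|_{\mathbf Q}\leq X$, and $\|\Id_t'f\|_{P,2}\leq V$, with $X,V>0$. Apply Lemma \ref{lm:low}(i) to $f/X$ with $n=\lfloor(X/V)^2\rfloor$. For every $\vartheta>0$, this gives
\begin{equation}\label{eq:interp}
\Big|\int_Afd\mu\Big|\leq\vartheta X^{1-\theta}V^\theta\qquad\text{whenever $V/X$ is sufficiently small,}
\end{equation}
with a threshold that does not depend on $f$. Any smooth $f$ with compact support in $N$ has $\Id_a'f=0$ on $\mathbf Z$, and hence $\int_Afd\mu=0$. Thus $\mu(A\cap N)=0$. By Lemma \ref{lm:geo}(i), for each $h\in(0,1]$ there is a set $H\subseteq B$ with $|H|=\gamma h$ on which $F\equiv\Delta_c^h1_A$ is nonzero. The function $G\equiv F1_H$ satisfies
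\begin{equation}\label{eq:FG}
\int FG=\gamma h,\qquad\|G\|_\infty\leq1,\qquad\|G\|_1=\|G\|_2^2=\gamma h.
\end{equation}

\emph{Step 2: Decomposition by scale.} Let $\Phi$ be an even, smooth, compactly supported probability density on $\mathbf U$. For a function $\Psi$ on $\mathbf U$, write $\Psi_j\equiv2^{jd}\Psi(2^j\cdot)$. The difference $\Phi_1-\Phi_0$ is the divergence of the compactly supported field $u\mapsto u\int_1^2x^{d-1}\Phi(xu)dx$. Expanding this field in the basis $\{e_s\}_{s\neq c}$ gives smooth, compactly supported functions $\Psi^s$ such that $\Phi_{j+1}-\Phi_j=2^{-j}\sum_{s\neq c}\partial_s\Psi_j^s$. For every $j_0$, therefore,
\begin{equation}\label{eq:LP}
\int FG=\int F\,(\Phi_0*G)+\sum_{0\leq j<j_0}\sum_{s\neq c}\int_Af_{js}\,du+\int G\,(F-\Phi_{j_0}*F),
\end{equation}
where $f_{js}\equiv\Delta_c^{-h}(2^{-j}\partial_s\Psi_j^s*G)$. The first term on the right is at most $\|\Delta_c^{-h}\Phi_0\|_1\|G\|_1\lesssim h^2$ in absolute value.

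\emph{Step 3: Bounding each scale.} Let $x_j\equiv h2^j$. All the $f_{js}$ are supported in a fixed ball. Since $\|G\|_\infty\leq1$, their derivatives of each order $l$ are $O(2^{jl}\min\{1,x_j\})$. As $m$ is smooth and positive,
\[
\|f_{js}/m\|_{\mathbf Q}\lesssim X_j\equiv2^{j\alpha}\min\{1,x_j\}.
\]
Moreover, $f_{js}=\partial_s\partial_c\varphi_{js}$, where
\[
\varphi_{js}(u)\equiv-2^{-j}\int_0^h(\Psi_j^s*G)(u-xe_c)\,dx.
\]
By \eqref{eq:FG}, $\|\varphi_{js}\|_2\lesssim V_j\equiv2^{-j}h^{3/2}$. Take $t\in\{a,b\}\setminus\{s\}$ and use $t$-coordinates. By \eqref{eq:orthant}, $\Id_t'(f_{js}/m)(z)$ is obtained by evaluating $\varphi_{js}$ at $v_s=v_s(z)$ and $v_c=v_c(z)$, and integrating the other $d-2$ coordinates over a bounded region. The Cauchy--Schwarz inequality and Assumption \ref{as:rum}(iii)(iv) give $\|\Id_t'(f_{js}/m)\|_{P,2}\lesssim V_j$.

We have $V_j/X_j\leq h^{1/2}$ for all $j\geq0$. Given $\vartheta$, the bound \eqref{eq:interp} therefore applies to all $j$ at once when $h$ is small, and
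\begin{align}
\Big|\int_Af_{js}\,du\Big|\lesssim\vartheta X_j^{1-\theta}V_j^\theta&=\vartheta\,h^{\theta(\alpha+5/2)-\alpha}\,x_j^{\alpha-\theta(\alpha+1)}\min\{1,x_j\}^{1-\theta}\notag\\
&\leq\vartheta\,h\,x_j^{\alpha-\theta(\alpha+1)}\min\{1,x_j\}^{1-\theta}.\label{eq:scale}
\end{align}
The last step uses $\theta\geq\theta_0$, and the implied constant does not depend on $\vartheta$. For $x_j\leq1$, the exponent of $x_j$ in \eqref{eq:scale} is $(\alpha+1)-\theta(\alpha+2)$. This is positive because $\theta<\theta_1$, so those terms sum to $O(\vartheta h)$.

\emph{Step 4: The contradiction.} Suppose first that $\theta>\alpha/(\alpha+1)$. Then the terms with $x_j>1$ also sum to $O(\vartheta h)$. The last term of \eqref{eq:LP} tends to zero as $j_0\to\infty$. We obtain $\gamma h\lesssim h^2+\vartheta h$, which is false when $\vartheta$ and then $h$ are small. If $\alpha<2$, then $\theta_0>\alpha/(\alpha+1)$, and taking $\theta=\theta_0$ proves the lower bound in part (i). If $\alpha\geq2$, then $\theta_0\leq\alpha/(\alpha+1)=2r(\alpha)<\theta_1$. A rate $n^{-r}$ with $r>r(\alpha)$ would imply \eqref{eq:hyp} for some $\theta\in(2r(\alpha),\theta_1)$. This proves the lower bound in part (ii).

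Suppose instead that $A$ has locally finite perimeter and $\theta=\theta_0$. On any fixed ball, translating $1_A$ by a vector $x$ with $\|x\|\leq1$ changes it by $O(\|x\|)$ in $L^1$. The last term of \eqref{eq:LP} is therefore $O(2^{-j_0})$. Let $j_0$ be the first index with $x_{j_0}\geq\Lambda$, where the constant $\Lambda\geq1$ is so large that this term is at most $\gamma h/2$. By \eqref{eq:scale}, the terms with $j<j_0$ sum to $O(\vartheta h)$, with a constant that depends on $\Lambda$. We again reach a contradiction, which proves part (iii).

\emph{Step 5: The group $A^\circ$.} Let $\alpha\geq2$, use $b$-coordinates, and let $M\equiv\lceil\log_2n\rceil$. Define $\bar\ell$ by averaging $1_{A^\circ}$ over each dyadic interval of length $2^{-M}$ in $y$, holding the coordinates $v_{c_i}$ fixed. The difference $1_{A^\circ}-\bar\ell$ integrates to zero on each such interval. If $\|f\|_{\mathbf Q}\leq1$, then $fm$ is Lipschitz in $y$ with constant $O(\prod_i(1+|v_{c_i}|)^{-2})$. Hence $\|1_{A^\circ}-\bar\ell\|_*\lesssim2^{-M}\leq1/n$.

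When $y$ is uniform on one of these intervals, its first $M$ digits are fixed and the rest are independent fair bits. The $W_i$ use disjoint sets of digits, all at positions that are powers of two greater than one. They are therefore independent and uniform on subintervals of $[0,1]$ of lengths $2^{-M_i}$, with $\sum_iM_i\leq\log_2M$. On each dyadic interval, $\bar\ell$ is thus a product of continuous piecewise linear functions of the $v_{c_i}$, with slopes at most $2^{M_i}/\delta'$ in absolute value. With $D=\prod_i\partial_{c_i}$, it follows that $D\bar\ell$ is a function bounded by $O(M)$. It is supported in the box defined before \eqref{eq:digit}.

Let $\varphi\equiv\rho_j^{\otimes d}*\bar\ell$. Moving the convolution onto $fm$ and using the vanishing moments of $\rho$ gives $\|\bar\ell-\varphi\|_*\lesssim2^{-j\alpha}$. By \eqref{eq:Da}, $D_a\varphi$ and $D_b\varphi$ are convolutions of $D\bar\ell$ with a first derivative of $\rho_j^{\otimes d}$. They are $O(2^jM)$ and supported in a fixed compact subset of $O$. The $a$-coordinates and $b$-coordinates are bounded above on the support of $\varphi$, so \eqref{eq:inv} applies in both arms. We conclude that
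\[
K_a(1_{A^\circ})+K_b(1_{A^\circ})\lesssim n^{-1}+2^{-j\alpha}+\eps2^jM.
\]
Taking $2^j\asymp n^{1/(2\alpha+2)}$ and applying Lemma \ref{lm:up} completes the proof.
\end{proof}

\end{document}
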